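# The minimum number of turnovers in core-chasing eigenvalue algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Core-chasing algorithms store a Hessenberg matrix as a product of plane rotations and a triangular factor. For unitary matrices their cost is dominated by one operation, the turnover. We determine the least number of turnovers that reduce a nonsingular unreduced Hessenberg matrix of order $n$ exactly to diagonal blocks of order at most two, when all other core operations are free. It is $(n-1)(n-2)/2$ in complex arithmetic. Real arithmetic requires $(m-1)^2$ more if there are $m\ge1$ pairs of nonreal eigenvalues. Both values hold for every such matrix, and are attained by QR sweeps with exact eigenvalues as shifts. In particular they apply to the random unitary and orthogonal matrices in the eigenvalue sampler of Fasi and Robol. For these we also prove a quadratic lower bound on turnovers and splittings that tolerates a total error of $1/4$.

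**AMS subject classifications.** 65F15, 15B10, 15B52, 68Q17.

## 1 Introduction

The eigenvalues of a unitary Hessenberg matrix can be computed without forming its entries. This idea goes back to Gragg [8], and has grown into the family of core-chasing algorithms [3, 4], which work on products of rotations in adjacent coordinate planes. Fasi and Robol [7] use it to sample the spectrum of a Haar-distributed orthogonal or unitary matrix. They draw a factored Hessenberg matrix from $O(n)$ random variables (see also Killip and Nenciu [10]) and apply the unitary QR algorithm. If $O(n)$ sweeps suffice, this takes $O(n^2)$ operations, most of them in *turnovers*, which refactor a product of three rotations.

The QR algorithm is only one way to arrange such operations. One could chase several rotations at once, work from both ends, split the problem in the middle, or abandon the Hessenberg form. We ask how many turnovers the best arrangement needs.

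For an exact reduction of a nonsingular unreduced Hessenberg matrix, the answer is

$$
\tau(n,m)=\frac{(n-1)(n-2)}2+\max(m-1,0)^2. \tag{1.1}
$$

Here $m=0$ in complex arithmetic, and $m$ is the number of conjugate pairs of nonreal eigenvalues in real arithmetic. Thus no core-chasing method uses fewer turnovers than Francis's algorithm with suitably ordered perfect shifts, even if it knows the spectrum in advance. For orthogonal matrices, insisting on real rotations raises the optimum from about $n^2/2$ to about $3n^2/4$.

We define the model in Section 2 and attain (1.1) in Section 3. The lower bound is our main contribution. Its difficulty is that operations other than turnovers can introduce arbitrarily many parameters and carry out any unitary similarity. In Section 4 we record a whole computation as a periodic graph of flags, and in Section 5 we count the turnovers needed to reach a first invariant subspace. Section 6 treats Haar-distributed matrices and inexact reductions.

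The earlier work known to us gives upper bounds. The sweeps that we use are those of [3, 4], and perfect shifts are studied by Mastronardi and Van Dooren [14]. Recent papers remove square roots from unitary core chasing [6] and count the turnovers of a particular reduction of periodic CMV matrices [11]. We know of no published lower bound on turnovers. The closest results concern their discrete analogues, braid moves between reduced words of a permutation. Reiner and Roichman [15] bound such distances by counting codimension-two obstructions, and Marc [12] shows that computing the braid-move distance is NP-hard.

The description of the QR algorithm by flags is classical [2], and our graphs are homotopies of galleries in the sense of Tits buildings [1]. We also use a connectivity property of cuts due to Babson and Benjamini [5] and Timár [16]. Our bounds concern core chasing only, and do not apply to methods such as divide and conquer [9].

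Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $S_i=\operatorname{span}(e_1,\dots,e_i)$. Hessenberg means upper Hessenberg, and unreduced means that no subdiagonal entry vanishes. Eigenvalues are counted with multiplicity, and $\|\cdot\|_*$ is the sum of the singular values.

## 2 Core transformations and reductions

A *core of index $i$* is a unitary matrix over $\mathbb F$ that equals the identity outside rows and columns $i,i+1$. It preserves $S_j$ for every $j\ne i$, and it preserves $S_i$ if and only if it is diagonal.

A *word* is a nonempty finite sequence of factors, each of which is a core with a specified index or a nonsingular upper triangular matrix. Its *value* is the product of the factors, and its *pattern* is the sequence of indices of its cores.

A *move* is either a cyclic shift of the word, which applies a similarity to its value, or a replacement of consecutive factors by others with the same product. The replacements are listed below. The letters show only the kind of each factor: $G_i$ is any core of index $i$ and $R$ is any triangular factor.

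| Replacement | Name |
|---|---|
| $R\leftrightarrow RR,\quad R\leftrightarrow G_i,\quad G_i\leftrightarrow G_iR$ | bookkeeping and exact deflation |
| $RG_i\leftrightarrow G_iR$ | passthrough |
| $G_iG_j\leftrightarrow G_jG_i,\quad \lvert i-j\rvert\ge2$ | commutation |
| $G_iG_i\leftrightarrow G_i$ | fusion, or splitting in reverse |
| $G_iG_{i+1}G_i\leftrightarrow G_{i+1}G_iG_{i+1}$ | turnover |

All moves except turnovers are *free*. For example, a similarity by any core $U$ is free: append an identity core, split it as $UU^*$, and shift $U^*$ to the front.

A set of integers is *sparse* if no two of its elements are consecutive. A word is *final* if its set of indices is sparse. All its factors are then block triangular for one partition with blocks of order at most two, so the eigenvalues can be read off.

A nonsingular unreduced Hessenberg matrix has a QR factorization

$$
A=G_1G_2\cdots G_{n-1}R \tag{2.1}
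$$

in which no core is diagonal. A *reduction* of $A$ is a finite sequence of moves from (2.1) to a final word. We place no restriction on how the moves are chosen.

**Theorem 2.1.** *Let $A\in\mathbb F^{n\times n}$ be a nonsingular unreduced Hessenberg matrix. Put $m=0$ if $\mathbb F=\mathbb C$, and let $2m$ be the number of nonreal eigenvalues if $\mathbb F=\mathbb R$. The minimum number of turnovers in a reduction of $A$ over $\mathbb F$ is $\tau(n,m)$.*

The next three sections prove this theorem. They use the following standard description of invariant subspaces. Let $\chi$ be the characteristic polynomial of $A$. The map $p\mapsto p(A)e_1$ identifies $\mathbb F[z]/(\chi)$ with $\mathbb F^n$, and the polynomials of degree less than $i$ with $S_i$. An invariant subspace $W$ consists of the multiples of a divisor of $\chi$ of degree $n-\dim W$. Hence

$$
\dim(S_i\cap W)=\max(0,\,i+\dim W-n). \tag{2.2}
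$$

## 3 Reductions with perfect shifts

We count the turnovers in the sweeps of [3, 4]. The only adjustment is that a perfect double shift makes the last turnover of its sweep unnecessary.

**Lemma 3.1.** *Let $p\in\mathbb F[z]$ divide $\chi$ and have degree $d\in\{1,2\}$, with $n\ge d+2$. Then (2.1) can be transformed into a word consisting of nondiagonal cores $G_1,\dots,G_{n-d-1}$, some cores of index $n-1$ if $d=2$, and a triangular factor. This takes $n-2$ turnovers if $d=1$, and $3n-8$ if $d=2$.*

*Proof.* We keep the triangular factor on the right and record only patterns. Let $\Delta=(1,2,\dots,n-1)$. For $k\le n-2$, one turnover and some commutations change $(\Delta,k)$ into $(k+1,\Delta)$.

If $d=1$, apply a similarity by a core whose first column is parallel to $p(A)e_1$. A fusion gives $(\Delta,1)$. After $n-2$ turnovers, each followed by a cyclic shift, we reach $(\Delta,n-1)$, and a fusion gives $\Delta$.

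If $d=2$, apply a similarity by a product of cores $U_2U_1$ whose first column is parallel to $p(A)e_1$. One turnover and a fusion change $(1,2,\Delta,2,1)$ into $(2,\Delta,2,1)$. For $k=2,\dots,n-2$, three turnovers and a cyclic shift perform

$$
(k,\Delta,k,k-1)\to(k,k+1,k,\Delta)\to(k+1,k,k+1,\Delta)\to(k+1,\Delta,k+1,k).
$$

After $1+3(n-3)$ turnovers, a fusion and commutations give

$$
(1,\dots,n-3,\;n-1,\;n-2,\;n-1,\;n-2).
$$

In both cases, all similarities after the first fix $e_1$. If $M$ is the resulting value, the Krylov space of $e_1$ under $M$ therefore has dimension $n-d$. The pattern shows that $MS_j\subseteq S_{j+1}$ for $j<n-d$, so this Krylov space is $S_{n-d}$. Thus $S_{n-d}$ is invariant and the first $n-d-1$ cores are nondiagonal.

For $d=1$, invariance forces the last core to be diagonal, and we absorb it into $R$. For $d=2$, the product of the last three cores preserves $S_{n-2}$. Its $(n,n-2)$ entry is the product of the subdiagonal entries of the last two cores, so one of these two is diagonal. Free moves then leave a single core of index $n-2$. It preserves $S_{n-2}$, so it too is diagonal and can be absorbed. ∎

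The leading block of order $n-d$ is again nonsingular and unreduced. Cores left over from a double shift commute with all cores used on that block, so the lemma can be iterated.

> **Algorithm 3.1** (reduction with known eigenvalues).
>
> 1. While the leading block has order at least three and an eigenvalue in $\mathbb F$, remove that eigenvalue with a single shift.
> 2. While the leading block has order at least four, remove a conjugate pair with a double shift.

If $m=0$, this uses $\sum_{k=3}^n(k-2)=\tau(n,0)$ turnovers. If $m\ge1$, it uses

$$
\sum_{k=2m+1}^n(k-2)+\sum_{j=2}^m(6j-8)=\binom{n-1}2-\binom{2m-1}2+(m-1)(3m-2)=\tau(n,m).
$$

## 4 The flags of a reduction

Let $A$ be an invertible operator on an $n$-dimensional space $V$ over $\mathbb F$. A *flag* is a chain $0=E_0\subset\dots\subset E_n=V$ with $\dim E_i=i$. It is *generic* if

$$
\dim(E_i\cap W)=\max(0,\,i+\dim W-n)
$$

for all $i$ and all $A$-invariant subspaces $W$.

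Consider a connected graph, possibly with multiple edges, and an automorphism $\sigma$ with finitely many vertex orbits. A *belt* is a nonempty, connected, $\sigma$-invariant set of vertices. Suppose that each vertex $v$ carries a flag $E(v)$, with $E(\sigma v)=AE(v)$. The *type* of a set of vertices is the set of $i$ for which $E_i$ is not constant on it.

We call this structure a *diagram* for $A$ if it has the following properties.

1. The flags at the ends of an edge differ in at most one dimension. If they differ, that dimension is the *index* of the edge.
2. There is a $\sigma$-invariant family of cycles, called *cells*, such that every cycle is a finite sum of cells modulo 2. Each cell has sparse type or type $\{j,j+1\}$ for some $j$. In the latter case it is a *turnover cell*.
3. There are belts $X$ and $Y$ such that all flags on $X$ are generic and the type of $Y$ is sparse.

The *cost* of the diagram is the number of $\sigma$-orbits of turnover cells.

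**Lemma 4.1.** *A reduction with $N$ turnovers yields a diagram of cost at most $N$.*

*Proof.* Take a doubly infinite path whose edges spell (2.1) periodically, and let $\sigma$ translate it by one period. Put $Z(v_0)=I$ at the start of one period. Define $Z$ at the other vertices by multiplying on the right by each factor as its edge is crossed forwards. Then $Z(\sigma v)=AZ(v)$, and we set $E_i(v)=Z(v)S_i$. Crossing an edge can change only the subspace whose dimension is the index of its core.

We now follow the reduction, maintaining a current path that spells the current word periodically. A cyclic shift does not change this path. For a replacement, attach to each translate of the replaced segment a new segment with the same ends, spelling the new factors. The products agree, so $Z$ extends to the new vertices. Each pair of segments forms a cell, and the current path is rerouted through the new segments.

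A cycle that uses an edge of a newly attached segment uses the whole segment, and adding the corresponding cell removes it. By induction the cells generate all cycles. The type of a cell is contained in the set of indices involved in its move. Free moves therefore give cells of sparse type, and each turnover gives at most one orbit of turnover cells.

Let $X$ be the first path and $Y$ the last. The type of $Y$ is sparse because its word is final. Each period of $X$ has one core of index $i$, so every $E_i(v)$ on $X$ equals $A^jS_i$ for some $j\in\mathbb Z$. Invariant subspaces satisfy $AW=W$, so genericity follows from (2.2). ∎

For a turnover cell $h$ of type $\{j,j+1\}$, the subspaces $h^-=E_{j-1}$ and $h^+=E_{j+2}$ are constant on $h$. Given an invariant subspace $W$, put

$$
\pi(U)=\bigl(\dim(U\cap W),\ \dim((U+W)/W)\bigr).
$$

The *shape* $\pi(h^+)-\pi(h^-)$ is one of $(3,0),(2,1),(1,2),(0,3)$, and depends only on the orbit of $h$. We call $h$ *mixed* if its shape is $(2,1)$ or $(1,2)$.

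**Lemma 4.2.** *Let $W\ne0,V$ be invariant. A diagram of cost $N$ with $\mu$ orbits of mixed cells induces diagrams on $W$ and $V/W$ whose costs sum to at most $N-\mu$.*

*Proof.* Keep the graph, cells and belts. Replace each flag by the distinct subspaces among $E_i\cap W$, or among $(E_i+W)/W$.

For any vertex set, consider the chain of those $E_i$ that are constant on it. Their images are still constant, and the gaps in dimension between successive members do not increase. Sparse type means that all gaps are at most two, so it is preserved. Property 1 is preserved for the same reason. A turnover cell has one gap of three and all others equal to one. It can remain a turnover cell in $W$ only if its shape is $(3,0)$, and in $V/W$ only if its shape is $(0,3)$. Otherwise its type becomes sparse.

Genericity is inherited because $(E_i\cap W)\cap U=E_i\cap U$ for invariant $U\subseteq W$, and $(E_i+W)\cap U=(E_i\cap U)+W$ for invariant $U\supseteq W$. ∎

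A set $C$ of edges is *linked* if any two of its members are joined by a finite sequence in $C$ whose consecutive terms lie on a common cell. The next lemma is a periodic form of [16, Lemma 1].

**Lemma 4.3.** *Let $B$ be a belt and $f$ a $\sigma$-invariant function from the vertices to $\{0,1\}$, with $f=0$ on $X$ and $f=1$ on $B$. The vertices can be partitioned into belts $\Gamma_0\supseteq X$ and $\Gamma_1\supseteq B$ so that the set $C$ of edges between them is linked, and $f$ differs at the ends of each edge of $C$.*

*Proof.* Let $P$ be the component of $\{f=0\}$ that contains $X$. Let $\Gamma_1$ be the component of the complement of $P$ that contains $B$, and let $\Gamma_0$ be the complement of $\Gamma_1$. All three sets are $\sigma$-invariant. Every component of the complement of $P$ is adjacent to $P$, so $\Gamma_0$ is connected. An edge of $C$ has one end in $P$, and $f=1$ at its other end by maximality of $P$.

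Suppose that $C$ splits into nonempty sets $C_1,C_2$ with no cell meeting both. Every cycle meets $C$ in an even number of edges. Each cell therefore meets $C_1$ evenly, and hence so does every cycle. But an edge of $C_1$ and an edge of $C_2$, joined through $\Gamma_0$ and $\Gamma_1$, form a cycle that meets $C_1$ once. ∎

## 5 The cost of reaching an invariant subspace

Fix a diagram with $n\ge3$. A *barrier* is a belt on which $E_t$ is constant for some $0<t<n$. The constant value is an invariant subspace, so a barrier is disjoint from $X$. Barriers exist, since $Y$ is one.

For a barrier $B$, let $\Omega(B)$ be the component of its complement that contains $X$. This set is $\sigma$-invariant. Choose $B$ so that $\Omega(B)$ has as few orbits as possible. Let $W=E_t$ be a corresponding constant subspace, and put $u=n-t$. We will show that many cells are mixed with respect to this $W$.

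### 5.1 Walls

For invariant subspaces $W_0\subseteq W\subseteq W_1$, define

$$
U'=((U\cap W)+W_0)/W_0,\qquad U''=(U+W_1)/W_1,\qquad \kappa(U)=(\dim U',\dim U'').
$$

The choice $W_0=0$, $W_1=W$ gives $\kappa=\pi$. When $U$ grows by one dimension, exactly one coordinate of $\pi$ grows by one. The same coordinate of $\kappa$ grows by zero or one, and the other is unchanged.

For an edge $e$ of index $i$, write $e^-=E_{i-1}$ and $e^+=E_{i+1}$. On a turnover cell $h$ of type $\{j,j+1\}$, edges of index $j$ are *lower* and edges of index $j+1$ are *upper*. Lower edges have $e^-=h^-$, and upper edges have $e^+=h^+$.

**Lemma 5.1.** *Let $(1,1)\le k\le\kappa(V)$ coordinatewise. There is a nonempty, linked, $\sigma$-invariant set $C$ of edges with the following properties.*

1. *Every $e\in C$ has $\kappa(e^-)=k-(1,1)$ and $\kappa(e^+)=k$.*
2. *If $e,g\in C$ lie on a common cell and $e^+\ne g^+$, then it is a turnover cell and one of $e,g$ is a lower edge of it.*
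3. *If $k\ne\kappa(V)$, some turnover cell has a lower edge in $C$. If $k\ne(1,1)$, some turnover cell has an upper edge in $C$.*

We call $C$ a *wall* for $(\kappa,k)$.

*Proof.* Set $f(v)=1$ if some $\kappa(E_j(v))$ lies in the quadrant $\{(x,y):x\ge k_1,\ y<k_2\}$, and $f(v)=0$ otherwise. This function is $\sigma$-invariant. On $X$, the condition $E_j\cap W\ne0$ forces $E_j+W=V$, so $f=0$. On $B$, taking $j=t$ shows that $f=1$. Let $\Gamma_0,\Gamma_1,C$ be given by Lemma 4.3.

(1) Let $e\in C$ have index $i$. At the end where $f=1$, the point $\kappa(E_i)$ lies in the quadrant. The points $\kappa(E_{i\pm1})$ do not, since they are shared with the other end. Each step raises at most one coordinate, and by at most one. The three points are therefore $k-(1,1)$, $k-(0,1)$ and $k$.

(2) Suppose that $e\in C$ has index $i$, lies on a cell, and is not a lower edge of it. Then $i+1$ is not in the type of the cell, so $E_{i+1}=e^+$ on the whole cell. An edge $g\in C$ of that cell with larger index would have index at least $i+2$. It would satisfy $g^-\supseteq e^+$, contrary to (1). Thus, if neither $e$ nor $g$ is lower, they have the same index and $e^+=g^+$.

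(3) Suppose that $k\ne\kappa(V)$ and no turnover cell has a lower edge in $C$. By (2) and linkedness, all $e^+$ equal one subspace $U$, and $U\ne0,V$ by (1). Let $B'$ consist of the ends of the edges of $C$ and the vertices of all cells that meet $C$. It is a belt, and the proof of (2) shows that every flag on it contains $U$. Hence $B'$ is a barrier.

A path from $X$ that avoids $B'$ cannot cross $C$ or visit an end of an edge of $C$. Also, $\Gamma_0$ is connected and disjoint from $B$. Therefore

$$
\Omega(B')\subsetneq\Gamma_0\subseteq\Omega(B),
$$

which contradicts the choice of $B$.

For the second assertion, suppose that no edge of $C$ is upper. If $e\in C$ has index $i$, then $E_{i-1}=e^-$ on each cell containing $e$. An edge $g\in C$ of smaller index on that cell would satisfy $g^+\subseteq e^-$, contrary to (1). So all $e^-$ agree. Their common value is proper, and it is nonzero if $k\ne(1,1)$. Then $B'$ is again a barrier, with the same contradiction. ∎

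### 5.2 Counting mixed cells

If $\mathbb F=\mathbb R$, let $m_1$ and $m_2$ be the numbers of nonreal eigenvalue pairs on $W$ and $V/W$. If $\mathbb F=\mathbb C$, let both be zero.

**Lemma 5.2.** *The number of orbits of mixed cells is at least*

$$
tu-1+\max(2m_1m_2-1,\,0).
$$

*Proof.* Call a pair $b$ with $(1,1)\le b\le(t,u)$ and $b\ne(t,u)$ a *box*. There are $tu-1$ boxes. For each, fix a wall $C_b$ for $(\pi,b)$. All its edges have index $b_1+b_2-1$.

Say that a turnover cell *belongs to $b$* if it has a lower edge in $C_b$. Such a cell $h$ satisfies $\pi(h^-)=b-(1,1)$ and $\pi(h^+)\ge b$. It is therefore mixed, and its orbit belongs to only one box. By Lemma 5.1(3), some cell belongs to each box. This proves the lemma when $m_1m_2=0$.

Now let $m_1,m_2\ge1$. Choose $W_0$ and $W_1/W$ to be the sums of the generalized eigenspaces for real eigenvalues in $W$ and in $V/W$. Then $\kappa(V)=(2m_1,2m_2)$, and neither $W/W_0$ nor $V/W_1$ has an invariant subspace of odd dimension.

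*Marked cells.* A *label* is a pair $k$ of positive odd integers with $k\le\kappa(V)$. There are $m_1m_2$ labels. For each, fix a wall $D_k$ for $(\kappa,k)$.

For $e\in D_k$, the space $(e^+)'$ has odd dimension, so it changes when $e$ is replaced by $\sigma e$. By linkedness, some cell $x_k$ contains two edges of $D_k$ with different values of $(e^+)'$. By Lemma 5.1(2), $x_k$ is a turnover cell and one of these edges is lower. Both values lie in $(x_k^+)'$, whose dimension must therefore exceed $k_1$. The same argument for $(e^+)''$ gives a cell $y_k$, and we obtain

$$
\kappa(x_k^-)=\kappa(y_k^-)=k-(1,1),\qquad \kappa(x_k^+)=k+(1,0),\qquad \kappa(y_k^+)=k+(0,1).
$$

In particular, $x_k$ has shape $(2,1)$ and $y_k$ has shape $(1,2)$. If $k\ne(1,1)$, Lemma 5.1(3) also gives a turnover cell $z_k$ with an upper edge in $D_k$, so that $\kappa(z_k^+)=k$.

Mark the orbits of these cells with the label $k$. They are mixed, because each contains an edge of $D_k$. They are all distinct, because their values of $\kappa(h^+)$ differ. Thus $3m_1m_2-1$ orbits are marked.

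Suppose that a cell $h$ marked with $k$ has a lower edge $e\in C_b$. We need two facts.

(a) *Rounding both coordinates of $\kappa(e^+)$ up to odd integers gives $k$.* For $x_k$ and $y_k$, the increments of $\kappa$ and $\pi$ agree between $h^-$ and $h^+$, so $\kappa(e^+)=k$. For $z_k$, the space $e^+$ has codimension one in $h^+$, so $\kappa(e^+)$ is $k$, $k-(1,0)$ or $k-(0,1)$.

(b) *If $h$ has shape $(2,1)$, then $e^++W$ is not invariant. If it has shape $(1,2)$, then $e^+\cap W$ is not invariant.* In the first case $e^++W=h^++W$, and the second coordinate of $\kappa(h^+)$ is odd. In the second case $e^+\cap W=h^+\cap W$, and the first coordinate is odd.

*Boxes with no unmarked cell.* Call a box $b$ *covered* if all cells belonging to it are marked. By Lemma 5.1(2), two edges of $C_b$ on a common cell have the same $e^+$ unless both are lower edges of a cell belonging to $b$. For a covered box, (a) and linkedness therefore show that the rounded value of $\kappa(e^+)$ is constant on $C_b$. Hence all cells belonging to $b$ have the same label.

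Moreover, cells of both mixed shapes belong to a covered box. Suppose that one has shape $(2,1)$. By (b) and $\sigma$-invariance, $e^++W$ is not constant on $C_b$. It therefore differs on two edges of some cell $h$ belonging to $b$. This cell cannot have shape $(2,1)$, since both values would then equal $h^++W$. Starting from shape $(1,2)$, the same argument applies to $e^+\cap W$.

Each covered box thus uses at least two orbits with one label. A label has at most three orbits, and an orbit belongs to at most one box. Consequently at most $m_1m_2$ boxes are covered. Every other box supplies its own unmarked mixed orbit, so the total is at least

$$
(3m_1m_2-1)+(tu-1-m_1m_2)=tu-1+(2m_1m_2-1).\qquad∎
$$

*Proof of Theorem 2.1.* Section 3 gives the upper bound. By Lemma 4.1, it remains to show that every diagram has cost at least $\tau(n,m)$. We use induction on $n$. For $n\le2$ the bound is zero. For $n\ge3$, choose $W$ as above. Lemmas 4.2 and 5.2 bound the cost from below by

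$$
\tau(t,m_1)+\tau(u,m_2)+tu-1+\max(2m_1m_2-1,0).
$$

This equals $\tau(n,m_1+m_2)$, because

$$
\binom{t-1}2+\binom{u-1}2+tu-1=\binom{n-1}2
$$

and, when $m_1,m_2\ge1$,

$$
(m_1-1)^2+(m_2-1)^2+2m_1m_2-1=(m_1+m_2-1)^2.\qquad∎
$$

*Remark 5.3.* The lower bound uses only that a core of index $i$ is invertible and preserves $S_j$ for $j\ne i$. It therefore also holds for nonunitary cores. It remains valid if an arbitrary refactorization involving only the indices $i$ and $i+1$ is counted as one turnover.

## 6 Haar-distributed matrices

The sampler of [7] produces $H=G_1\cdots G_{n-1}D$ with $D$ unitary and diagonal. By [7, Theorem 4.1] and its real analogue (see also [10]), the numbers $s_j=|h_{j+1,j}|$ are independent and

$$
s_j^2\sim\operatorname{Beta}\bigl(\beta(n-j)/2,\ \beta/2\bigr), \tag{6.1}
$$

where $\beta=2$ for unitary and $\beta=1$ for orthogonal matrices. Prescribing the determinant affects only $D$.

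### 6.1 Exact reductions

By (6.1), $H$ is almost surely unreduced, and its eigenvalues are then simple. In the orthogonal case the only possible real eigenvalues are $\pm1$, so $n$ and $\det H$ determine $m$. For $n\ge3$, Theorem 2.1 gives the following almost sure values.

| Distribution | Cores | Minimum number of turnovers |
|---|---|---|
| $U(n)$ or $O(n)$, determinant free or prescribed | complex | $\binom{n-1}2$ |
| $O(n)$, $n$ even, determinant $1$ | real | $\binom{n-1}2+(n-2)^2/4$ |
| $O(n)$, $n$ odd, either determinant | real | $\binom{n-1}2+(n-3)^2/4$ |
| $O(n)$, $n$ even, determinant $-1$ | real | $\binom{n-1}2+(n-4)^2/4$ |

### 6.2 Inexact reductions

A practical algorithm discards cores that are only nearly diagonal. To allow for this, we restrict all factors to be unitary and add one more kind of step. A *perturbation* replaces a factor by another of the same kind and index, and its size is the norm $\|\cdot\|_*$ of the difference. An *$\varepsilon$-reduction* may contain perturbations of total size at most $\varepsilon$. Making a core with sine $s$ diagonal requires a perturbation of size at most $3s$. Thus $n-1$ deflations with tolerance $1/(12n)$ fit within $\varepsilon=1/4$.

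For small enough errors, the exact count persists.

**Lemma 6.1.** *For every unreduced unitary Hessenberg matrix $H$ over $\mathbb F$ and every $L$, there is $\varepsilon>0$ such that each $\varepsilon$-reduction of $H$ with at most $L$ steps has at least $\tau(n,m)$ turnovers.*

*Proof.* Otherwise there are counterexamples with $\varepsilon\to0$. Along a subsequence, the kinds and positions of all steps agree. By compactness we may also assume that all factors converge. The limit is an exact reduction with fewer than $\tau(n,m)$ turnovers, contrary to Theorem 2.1. ∎

For large errors we obtain a smaller constant, and we count splittings as well. A QR sweep needs only one or two splittings.

**Theorem 6.2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $H$ as in (6.1), the following holds with probability at least $1-e^{-cn}$. For every $\varepsilon\ge0$, the total number of turnovers and splittings in any $\varepsilon$-reduction of $H$ is at least*

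$$
\Bigl(\frac1{14}-\frac{\varepsilon}{12}\Bigr)n^2.
$$

*In particular, it is at least $n^2/20$ when $\varepsilon\le1/4$.*

*Proof.* Let $\ell=\lfloor n/3\rfloor$, and let $P_i$ be the orthogonal projector onto $S_i$. For unitary $M$ and $1\le i<n$, put

$$
\nu_i(M)=\tfrac12\|P_iM^\ell-M^\ell P_i\|_*.
$$

For a word, let $\Phi_i$ be the minimum of $\nu_i$ over the values of its cyclic shifts.

Similarity by a diagonal factor, or by a core of index other than $i$, preserves $\nu_i$. Similarity by a core $G$ of index $i$ changes it by at most $2$, since $\|GP_iG^*-P_i\|_*\le2$.

A replacement creates new values only for shifts that start inside the new segment. Such a shift has the same $\nu_i$ as a shift starting at one end of the segment, unless the segment has a core of index $i$ on each side of the starting point. This happens only for a splitting or a turnover, and then for just one $i$, with one such core on each side. Each of these moves therefore lowers $\sum_i\Phi_i$ by at most $2$, and other moves do not lower it.

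Since $2P_i-I$ is unitary, $\|P_iT-TP_i\|_*\le\|T\|_*$ for all $T$. Also, $\|M^\ell-\widetilde M^\ell\|_*\le\ell\|M-\widetilde M\|_*$ for unitary $M,\widetilde M$. A perturbation of size $\delta$ thus changes each $\Phi_i$ by at most $\ell\delta/2$.

The initial word has one core of each index, so $\Phi_i=\nu_i(H)$. A final word has block diagonal value with blocks of order at most two, so $\Phi_i\le1$. The number $N$ of turnovers and splittings therefore satisfies

$$
N\ge\frac12\sum_i\nu_i(H)-\frac n2-\frac{\varepsilon n^2}{12}. \tag{6.2}
$$

The two off-diagonal blocks of a unitary matrix have the same nonzero singular values. Hence $\nu_i(H)=\|(I-P_i)H^\ell P_i\|_*$, which is at least the sum of the moduli of any entries of this block in distinct rows and columns. The entry $(j+\ell,j)$ of $H^\ell$ has modulus $s_j\cdots s_{j+\ell-1}$ and lies in the block for $\ell$ values of $i$. Thus

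$$
\sum_i\nu_i(H)\ge\ell\sum_{j=1}^{n-\ell}s_j\cdots s_{j+\ell-1}.
$$

Put $r=n-j+1$. By (6.1) and the product rule for independent beta variables, the square of the $j$th summand has law $\operatorname{Beta}(\beta(r-\ell)/2,\beta\ell/2)$, with mean $1-\ell/r$. A $\operatorname{Beta}(a,b)$ variable falls more than $\eta$ below its mean with probability at most $e^{-2(a+b+1)\eta^2}$ [13]. Take $\eta=10^{-6}$. With probability at least $1-ne^{-n\eta^2/3}$, we obtain

$$
\frac12\sum_i\nu_i(H)\ge\frac\ell2\sum_{r=\ell+1}^n\Bigl(\sqrt{1-\ell/r}-\sqrt\eta\Bigr)\ge\frac{\gamma-\sqrt\eta-o(1)}6\,n^2,
$$

where

$$
\gamma=\int_{1/3}^1\sqrt{1-\frac1{3y}}\,dy=\sqrt{2/3}-\tfrac13\log(\sqrt2+\sqrt3)>0.434.
$$

Since $0.433/6>1/14$, the claim follows from (6.2) for large $n$. ∎

## 7 Conclusions

The least number of turnovers in an exact reduction of a nonsingular unreduced Hessenberg matrix depends only on its order and, in real arithmetic, on the number of its nonreal eigenvalues. Perfect single shifts followed by perfect double shifts attain it.

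For the sampler of Fasi and Robol, this limits what a better core-chasing method could gain. A single-shift run with at most $q$ sweeps per deflation uses at most $q\binom{n-1}2$ turnovers, which is $q$ times the exact optimum. By Theorem 6.2, generous deflation tolerances do not remove the quadratic growth. We have not determined the best constant at such tolerances, and do not know whether it is smaller than in the exact case.
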